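# On the linear relaxation of the $K$-partitioning problem with representative variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representative formulation of the $K$-partitioning problem breaks symmetry by numbering the vertices. We ask how strong its linear relaxation is for the minimum $K$-cut problem, and how this depends on the numbering. The integrality gap is logarithmic in the worst case. With the strengthened triangle inequalities it is at most $2$ for every numbering, and one numbering attains the Naor–Rabani bound for all $K$ at once. Multiplying the constraints by the representative variables then gives a relaxation of size $O(n^4)$ whose gap is exactly $2-2/K$. This improves on the gap $2-2/n$ of the Naor–Rabani relaxation.

## 1. Introduction

In the $K$-partitioning problem, the $n$ vertices of a graph are divided into $K$ non-empty clusters so that the edges inside the clusters have minimum total cost. When no cost is positive, this amounts to minimizing a nonnegative weight on the edges between clusters, which is the *minimum $K$-cut problem*. It is NP-hard when $K$ is part of the input [3]. Saran and Vazirani [4] approximate it within $2-2/K$ by combinatorial algorithms. No constant factor below $2$ is possible under the Small Set Expansion Hypothesis [5].

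Ales, Knippel and Pauchet [1] proposed a formulation in which each cluster is represented by its lowest vertex, and described several families of facets. Their data set $D_3$ consists of minimum $K$-cut instances. On it the relaxation never gave an optimal solution, and no violated 2-chorded cycle, 2-partition or general clique inequality was found. Further formulations are compared in [2]. We know of no worst-case analysis of the representative formulation. It also raises a question that symmetric formulations do not: the optimum ignores the numbering of the vertices, but the relaxation depends on it. How much can a bad numbering lose, and what does the best one achieve?

The standard relaxation of minimum $K$-cut is due to Naor and Rabani [6]. It has one constraint per spanning tree, and its gap is at most $2-2/n$ [7, 8]. For each fixed $K$ the gap tends to $2$ as $n$ grows, and a bidirected version has the same value [7]. Chekuri, Quanrud and Xu [8] showed that this value is the Lagrangian bound of Barahona [9] and of Ravi and Sinha [10].

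The work closest to ours is that of Carr, Konjevod, Little, Natarajan and Parekh [11] on the case $K=2$. Their exact formulation uses inequality (5) below with $2x_j$ in place of $x_j$, a form which is not valid for $K\ge 3$. We take from them the idea of analyzing such inequalities by splitting off edges.

Our results are summed up in Table 1. To our knowledge, $(R_3)$ is the first relaxation of size polynomial in both $n$ and $K$, with constraints independent of the weights, that reaches the ratio of Saran and Vazirani.

| Relaxation | Constraints | Gap, worst numbering | Well-chosen numbering |
|---|---|---|---|
| $(R_1)$: formulation of [1] | $O(n^3)$ | $\Theta(\log n)$ if $K\le n/2$ | gap $O(\sqrt{\log n})$, using [14] |
| $(R_2)$: with strengthened triangles | $O(n^3)$ | between $2-\frac2{n-1}$ and $2$ | equals the Naor–Rabani bound |
| $(R_3)$: with products | $O(n^4)$ | exactly $2-\frac2K$ | at least the Naor–Rabani bound |

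*Table 1: Summary of the results.*

Section 2 recalls the formulation and Section 3 bounds its gap. The strengthened triangle inequalities are studied in Section 4, and the best numbering for them is constructed in Section 5. Section 6 treats the relaxation with products.

## 2. The formulation and a bound on the optimum

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with rational weights $w\ge0$, and let $2\le K\le n-1$. The *cost* of a partition is the weight of the edges joining different clusters. We write $\mathrm{opt}_k$ for the least cost of a partition into $k$ clusters, and $\mathrm{opt}=\mathrm{opt}_K$. Merging clusters never increases the cost.

The variable $x_j$ indicates that $j$ is the lowest vertex of its cluster. We replace the edge variables $x_{i,j}$ of [1] by their complements $y_{ij}=y_{ji}=1-x_{i,j}$, and put $y_{ii}=0$. The relaxation $(R_1)$ minimizes $w\cdot y$ over $0\le x,y\le 1$ subject to

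$$y_{ab}\le y_{aj}+y_{bj}\qquad (a,b,j\in V),\tag{1}$$

$$x_j\le y_{ij}\qquad (i<j),\tag{2}$$

$$x_j+\sum_{i<j}(1-y_{ij})\ge 1\qquad (j\in V),\tag{3}$$

$$\sum_{j\in V}x_j=K.\tag{4}$$

Constraint (3) forces $x_1=1$. If $x_1=1$ and $x_j=\min_{i<j}y_{ij}$ for $j\ge2$, then (2) and (3) both hold.

The relaxation $(R_2)$ also contains the *strengthened triangle inequalities*

$$x_j\le y_{aj}+y_{bj}-y_{ab}\qquad (a<b<j).\tag{5}$$

They are stated in [1] for $j\ge4$, and we include the one with $j=3$. All are valid, because $x_j=1$ implies $y_{aj}=y_{bj}=1$.

Let $z_i$ be the value of $(R_i)$. For given $n$ and $K$, the *gap* of $(R_i)$ is the supremum of $\mathrm{opt}/z_i$ over all weights with $\mathrm{opt}>0$. It therefore refers to the worst numbering.

Let $\delta(S)$ be the set of edges leaving $S\subseteq V$, and let $\lambda(u,v)$ be the least weight of a cut separating $u$ from $v$. Given a linear order $\prec$ on $V$, we define, for every vertex $j$ except the first,

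$$\lambda_j^{\prec}=\max_{i\prec j}\lambda(i,j).$$

For the natural order we write $\lambda_j$. These numbers are the weights of a Gomory–Hu tree, and the next lemma restates the bound of [4].

**Lemma 2.1.** *The multiset of the numbers $\lambda^\prec_j$ does not depend on $\prec$. If $\Lambda$ is the sum of its $K-1$ smallest elements, then $\mathrm{opt}\le\Lambda$.*

*Proof.* For $t\ge0$, the relation "$u=v$ or $\lambda(u,v)>t$" is an equivalence. We have $\lambda_j^\prec\le t$ exactly when $j$ is the first vertex of its class. The number of such $j$ is the number of classes minus one, whatever the order. This proves the first claim.

Let $t$ be the $k$-th smallest element. There are then at least $k+1$ classes. Hence any partition into $k$ clusters has a cluster containing two vertices with $\lambda(u,v)\le t$, and this cluster can be split at cost at most $t$. We apply this for $k=1,\dots,K-1$. ∎

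By the definition of $\Lambda$,

$$\sum_j\lambda_j^\prec\,\xi_j\ge\Lambda\qquad\text{whenever } 0\le\xi\le1\text{ and }\sum_j\xi_j=K-1,\tag{6}$$

where both sums omit the first vertex of the order.

## 3. The basic relaxation

Constraint (2) bounds $x_j$ by the distance from $j$ to its nearest predecessor. The sum of these distances is the length of the greedy online Steiner tree, which can exceed that of a minimum spanning tree by a logarithmic factor [12]. The same factor appears in the gap.

### 3.1. Lower bound

**Theorem 3.1.** *The gap of $(R_1)$ is at least $\lfloor\log_2(n-K+2)\rfloor$. This remains true after adding all inequalities on the edge variables that are valid for the partitions with at most $K$ clusters. These include the 2-chorded cycle, 2-partition and general clique inequalities.*

*Proof.* Let $N=n-K+2$ and $q=\lfloor\log_2N\rfloor$. We may assume $q\ge2$. Place the vertices $1,\dots,N$ on the circle $\mathbb R/\mathbb Z$ as follows:

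- vertex $1$ and the vertices $2^q+1,\dots,N$ are at $0$;
- for $h=1,\dots,q$, the vertices $2^{h-1}+1,\dots,2^h$ are at the odd multiples of $2^{-h}$.

Join them in circular order by a cycle of unit weights, and give weight $0$ to all other edges. The last $K-2$ vertices are isolated. Every $K$-partition must cut the cycle, so $\mathrm{opt}=2$.

Consider a random partition in which the isolated vertices are singletons. With probability $1/q$ the circle is cut along a uniformly random diameter, and otherwise it forms one cluster. Let $y$ be the mean edge vector. It satisfies (1) and all the added inequalities. Two vertices at arc distance $a$ have $y$-distance $2a/q$, so $w\cdot y=2/q$.

Put $x_1=1$ and $x_j=\min_{i<j}y_{ij}$. The vertices of level $h$ contribute $2^{h-1}\cdot 2^{1-h}/q=1/q$ to $\sum_jx_j$, and each isolated vertex contributes $1$. Thus (4) holds, and the ratio is $q$. ∎

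### 3.2. Upper bounds

Let $\alpha=\alpha(n)$ be such that, for every $k$, each $k$-edge-connected multigraph on at most $n$ vertices has a spanning tree containing at most a fraction $\alpha/k$ of every cut. Anari and Oveis Gharan [13] proved that one can take $\alpha=(\log\log n)^{O(1)}$. The recent preprint [14] gives an absolute constant.

**Theorem 3.2.** *Let $L=\lceil\log_2n\rceil+1$.*

*(i) For every numbering, $\mathrm{opt}\le(4+16L)\,z_1$.*

*(ii) For given $w$ and $K$, some numbering satisfies $\mathrm{opt}\le(4+16\alpha\sqrt L)\,z_1$.*

The proof uses two lemmas. For $\phi:V\to\mathbb R$ we write

$$\|\phi\|=\sum_{uv\in E}w_{uv}\,|\phi(u)-\phi(v)|=\int_{\mathbb R} w\big(\delta(\{\phi>t\})\big)\,dt.\tag{7}$$

**Lemma 3.3.** *Let $y$ satisfy (1), and let $H\subseteq V$ have pairwise distances at least $2\rho$. The functions $g_j(v)=\max(0,\rho-y_{jv})$, for $j\in H$, have disjoint supports and satisfy $\sum_{j\in H}|g_j(u)-g_j(v)|\le y_{uv}$ for all $u,v$.*

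*Proof.* By (1), the supports are disjoint and each $g_j$ is 1-Lipschitz. It remains to treat the case where $g_i(u)>0$ and $g_j(v)>0$ with $i\ne j$. The sum is then $2\rho-y_{iu}-y_{jv}\le y_{ij}-y_{iu}-y_{jv}\le y_{uv}$. ∎

Starting from $\{V\}$, perform $K-1$ times a cheapest split of one cluster into two. Let $\tau$ be the largest cost of these greedy splits. We may assume $\tau>0$, since otherwise $\mathrm{opt}=0$. Let $\pi_0$ be the partition just before a split of cost $\tau$. It has $k<K$ clusters, and every split of one of them costs at least $\tau$.

Let $J$ be the set of vertices that are not the lowest of their cluster in $\pi_0$. For a feasible point $(x,y)$ of $(R_1)$, put $M=\sum_{j\in J}x_j$. By (4), $M\ge K-k\ge1$.

**Lemma 3.4.** $\mathrm{opt}\le4\,w\cdot y+2\tau M$.

*Proof.* Let $H=\{j:x_j\ge1/2\}$. By (2), Lemma 3.3 applies with $\rho=1/4$, so $\sum_{j\in H}\|g_j\|\le w\cdot y$. By (7), for some $t\in[0,1/4)$ the disjoint non-empty sets $\{g_j>t\}$ have boundaries of total weight at most $4\,w\cdot y$. They yield a partition with at least $|H|$ clusters and at most this cost.

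The $k$ vertices outside $J$ satisfy $\sum_{j\notin J}(1-x_j)=k-K+M$. Hence

$$|H|\ge k-2(k-K+M)\ge K-2M.$$

It now suffices to show that any partition $\pi$ with fewer than $K$ clusters has a cluster that can be split at cost at most $\tau$. The greedy process ends with $K$ clusters, so it separates two vertices of some cluster $C$ of $\pi$. The first time this happens, $C$ lies inside the set being split. The induced split of $C$ costs at most $\tau$. ∎

*Proof of Theorem 3.2.* For $h=1,\dots,L$, let $J_h=\{j\in J:2^{-h}<x_j\le2^{1-h}\}$, and let $J'$ be the union of these sets. The vertices of $J\setminus J'$ contribute at most $1/2\le M/2$ to $M$.

Apply Lemma 3.3 to each $J_h$ with $\rho=2^{-h-1}$. For $j\in J'$ we have $g_j(j)\ge x_j/4$, and $g_j(i)=0$ for all $i<j$. In particular,

$$\sum_{j\in J'}g_j(j)\ge M/8.\tag{8}$$

(i) For $0\le t<g_j(j)$, the set $\{g_j>t\}$ splits the cluster of $j$ in $\pi_0$. Thus $\|g_j\|\ge\tau g_j(j)$. Summing over $J'$ gives $\tau M/8\le L\,w\cdot y$, and Lemma 3.4 concludes.

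(ii) After scaling the weights to integers, the definition of $\alpha$ gives in each cluster $C$ of $\pi_0$ a spanning tree that crosses each cut of $C$ at most $\alpha/\tau$ times the weight of that cut. Root these trees, and number the vertices so that each $j$ comes after its parent $p(j)$. By (7), every $\phi$ satisfies

$$\tau\sum_{j\in J}|\phi(j)-\phi(p(j))|\le\alpha\|\phi\|.\tag{9}$$

We combine the scales with random signs, in the spirit of Rao [15]. Let $\phi=\sum_{j\in J'}\varepsilon_jg_j$, where the $\varepsilon_j\in\{-1,1\}$ are independent and uniform. Conditioning on all signs except $\varepsilon_j$ shows that $\mathbb E|\phi(j)-\phi(p(j))|\ge g_j(j)$ for $j\in J'$. On the other hand, Lemma 3.3 gives

$$\mathbb E|\phi(u)-\phi(v)|\le\Big(\sum_{j\in J'}(g_j(u)-g_j(v))^2\Big)^{1/2}\le\sqrt L\;y_{uv}.$$

Taking expectations in (9) and using (8), we get $\tau M/8\le\alpha\sqrt L\;w\cdot y$. Lemma 3.4 again concludes. ∎

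**Remark.** No choice of numbering brings the ratio for $(R_1)$ down to $2$. Take unit weights on all edges, so that the numbering is irrelevant, and fix $K$. Put $y_{ij}=2t$ for distinct $i,j\le m$ and $y_{ij}=t$ on the other edges, where $t=(K-1)/(n+m-2)$. With $x_j=\min_{i<j}y_{ij}$, this point is feasible for large $n$. Its value is $t\big(\binom n2+\binom m2\big)$, while $\mathrm{opt}=(K-1)(n-K/2)$. For $m\sim(\sqrt2-1)n$ the ratio tends to $1+\sqrt2$.

## 4. Strengthened triangle inequalities

Inequalities (5) were introduced in [1] to replace triangle inequalities that do not define facets. They leave the order of the size of the formulation unchanged, yet they remove the logarithmic factor.

**Theorem 4.1.** *For every numbering, $\mathrm{opt}\le2z_2$. The gap of $(R_2)$ is at least $2-2/(n-1)$.*

We use the following theorem of Lovász [16], which is also a case of Mader's theorem [17]. Let $j$ be a vertex of a multigraph in which all degrees are even. The edges at $j$ can be grouped in pairs so that replacing each pair $aj,bj$ by an edge $ab$, deleted if $a=b$, preserves $\lambda(u,v)$ for all $u,v\ne j$.

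**Lemma 4.2.** *Suppose that the weights are even integers, and let $\prec$ be an order on $V$ with first vertex $s$. For each $j\ne s$ there is a multiset $\Pi_j$ of pairs $\{a,b\}$, with $a,b\prec j$ and possibly $a=b$, such that:*

*(i) $|\Pi_j|\ge\lambda_j^\prec/2$;*

*(ii) for every $y\in\mathbb R^E$,*
$$w\cdot y=\sum_{j\ne s}\ \sum_{\{a,b\}\in\Pi_j}(y_{aj}+y_{bj}-y_{ab});$$

*(iii) for every $i\ne s$, the pair $\{s,s\}$ occurs at least $\lambda(s,i)/2$ times in total in the multisets $\Pi_j$ with $j\preceq i$.*

*Proof.* Regard $w$ as a multigraph. Eliminate the vertices from the last to the second by the theorem above, and let $\Pi_j$ record the pairs used at $j$. All degrees stay even, and the connectivities between the remaining vertices never change. When $j$ is eliminated its degree is therefore at least $\lambda_j^\prec$, which gives (i).

Each replacement lowers the total $y$-length of the multigraph by $y_{aj}+y_{bj}-y_{ab}$, and no edge is left at the end. This gives (ii).

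Just before $i$ is eliminated, the degree of $s$ is at least $\lambda(s,i)$. At the end it is $0$. It changes only when a pair $\{s,s\}$ is used, and then it drops by $2$. This gives (iii). ∎

*Proof of Theorem 4.1.* Scale the weights to even integers and apply Lemma 4.2 to the natural order. Let $(x,y)$ be feasible for $(R_2)$. Each term $y_{aj}+y_{bj}-y_{ab}$ is at least $x_j$, by (5) if $a\ne b$ and by (2) if $a=b$. With (6) and Lemma 2.1 we obtain

$$2\,w\cdot y\ \ge\ \sum_{j\ge2}\lambda_jx_j\ \ge\ \Lambda\ \ge\ \mathrm{opt}.$$

For the lower bound, take a star of unit weights with centre $n$, so that $\mathrm{opt}=K-1$. Let $t=(K-1)/(n-2)\le1$. Put $y_{in}=t/2$ and $y_{ij}=t$ for distinct $i,j<n$, and $x=(1,t,\dots,t,0)$. Constraint (3) holds at the centre because $(n-1)(1-t/2)\ge1$, and the other constraints are immediate. The value is $(n-1)t/2$, which gives the ratio $2(n-2)/(n-1)$. ∎

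## 5. An optimal numbering

Let $\beta$ be the lower convex envelope of the function $k\mapsto\mathrm{opt}_k$ on $[1,n]$. Thus $\beta(K)$ is the least expected cost of a random partition with $K$ clusters on average. This is the Lagrangian bound, which equals the value of the Naor–Rabani relaxation [8].

Call an inequality in $(x,y)$ *universal* if it holds for all partitions, whatever their number of clusters. The 2-chorded cycle, 2-partition and valid paw inequalities of [1] are universal, and so are (1), (2), (3) and (5).

**Theorem 5.1.** *Fix the weights $w$.*

*(i) For every numbering, $z_2\le\beta(K)$, even after all universal inequalities are added.*

*(ii) There is a numbering for which $z_2=\beta(K)$ for all $K$ simultaneously.*

With this numbering, then, no further universal inequality improves the bound. The proof applies a fractional version of the inductive construction of tree packings (see Frank and Szegő [19]) to Thorup's ideal tree packing [18, 8]. We derive both ingredients in the form we need.

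Call $\theta\in\mathbb R_+^E$ *transitive* if $\theta_{ab}\ge\min(\theta_{av},\theta_{vb})$ for all distinct $a,b,v$. For such a vector, the cycle criterion shows that a spanning tree $T$ of a set $U\subseteq V$ has maximum $\theta$-weight if and only if

$$\theta_{ab}\text{ is the least value of }\theta\text{ on the }a\text{–}b\text{ path of }T,\quad\text{for all distinct }a,b\in U.\tag{10}$$

**Lemma 5.2.** *There are a transitive vector $\theta$ and a convex combination $\ell$ of maximum spanning trees for $\theta$ such that $w_e=\theta_e\ell_e$ for all $e\in E$.*

*Proof.* Let $\ell$ maximize $\sum_{e:\,w_e>0}w_e\log\ell_e$ over the spanning tree polytope. Let $\theta'$ be the gradient at $\ell$, so that $\theta'_e=w_e/\ell_e$ if $w_e>0$ and $\theta'_e=0$ otherwise. By optimality, $\ell$ also maximizes the linear function $\theta'$. It is thus a convex combination of maximum spanning trees for $\theta'$.

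Let $\theta_{ab}$ be the maximum, over all $a$–$b$ paths, of the least value of $\theta'$ on the path. This vector is transitive. In any maximum spanning tree for $\theta'$, the $a$–$b$ path attains this maximum. Hence $\theta=\theta'$ on the support of $\ell$, and these trees satisfy (10). ∎

**Lemma 5.3.** *Let $\ell$ lie in the spanning tree polytope of a set $U$ with $|U|\ge2$. There is a vertex $v\in U$ such that $\ell$ is a convex combination of spanning trees in which $v$ has degree $1$ or $2$.*

*Proof.* The coordinates of $\ell$ sum to $|U|-1$, so some $v$ has $\ell(\delta(v))<2$. Intersect the polytope with the half-space in which the degree of $v$ is at most $2$. Adjacent vertices of a matroid base polytope differ by one exchange [20], so their degrees at $v$ differ by at most $1$. No edge of the polytope has its ends strictly on opposite sides of the bounding hyperplane. All vertices of the intersection are therefore spanning trees. ∎

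*Proof of Theorem 5.1.* (i) Take a random partition attaining $\beta(K)$. Its mean characteristic vector satisfies (4) and every universal inequality.

(ii) Take $\theta$ and $\ell^n=\ell$ from Lemma 5.2, and let $U_n=V$. We assign the numbers $j=n,\dots,2$ in turn. Suppose that $U_j$ is the set of the $j$ vertices not yet numbered, and that $\ell^j$ is a convex combination of maximum spanning trees of $U_j$.

Give the number $j$ to the vertex supplied by Lemma 5.3. Put $U_{j-1}=U_j\setminus\{j\}$ and $\sigma_j=\max_{i\in U_{j-1}}\theta_{ij}$. The trees in the decomposition of Lemma 5.3 have maximum weight, because their mean does. We modify each of them as follows.

- If $j$ has a single neighbour $a$, we delete $aj$. By (10), $\theta_{aj}=\sigma_j$.
- If $j$ has two neighbours $a,b$ with $\theta_{aj}\ge\theta_{bj}$, we replace $aj,bj$ by $ab$. By (10), $\theta_{aj}=\sigma_j$ and $\theta_{ab}=\theta_{bj}$.

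The new trees span $U_{j-1}$ and still satisfy (10). Let $\ell^{j-1}$ be their mean. The last remaining vertex receives the number $1$. The construction does not involve $K$.

Let $(x,y)$ be feasible for $(R_2)$ under this numbering. The first operation lowers $\sum_{e\in T}\theta_ey_e$ by $\sigma_jy_{aj}\ge\sigma_jx_j$. By (2) and (5), the second lowers it by

$$(\sigma_j-\theta_{bj})\,y_{aj}+\theta_{bj}\,(y_{aj}+y_{bj}-y_{ab})\ \ge\ \sigma_jx_j.$$

Averaging over the trees and summing over $j$, we get

$$w\cdot y=\sum_e\theta_e\ell_ey_e\ \ge\ \sum_{j\ge2}\sigma_jx_j\ \ge\ S_K,$$

where $S_K$ is the sum of the $K-1$ smallest $\sigma_j$.

It remains to show that $S_K\ge\beta(K)$. For real $t$, let $\pi_t$ be the partition in which distinct $a,b$ are together exactly when $\theta_{ab}>t$. Its representatives are $1$ and the vertices $j$ with $\sigma_j\le t$. Each operation at $j$ removes one copy of $\sigma_j$ from the multiset of $\theta$-values of the tree and leaves the others unchanged. The cost of $\pi_t$ is therefore

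$$\sum_{e:\ \theta_e\le t}\theta_e\ell_e=\sum_{j:\ \sigma_j\le t}\sigma_j.$$

Let $t$ be the $(K-1)$-th smallest $\sigma_j$, and let $t'$ be slightly less than $t$. Then $\pi_{t'}$ has fewer than $K$ clusters and $\pi_t$ has at least $K$. The mixture of the two with $K$ clusters on average has expected cost $S_K$. Hence $\beta(K)\le S_K\le z_2$, and (i) gives equality. ∎

**Remark.** The numbering can be found in polynomial time. The vectors $\theta$ and $\ell$ are read off the principal sequence of partitions [8], and the decompositions of Lemma 5.3 come from the algorithmic version of Carathéodory's theorem [21]. Since the trees are 0/1 vectors, each step adds only polynomially many digits to the common denominator.

## 6. Products with the representative variables

By Theorem 5.1(i), a relaxation can beat the Naor–Rabani bound only by making further use of the value of $K$. We multiply all constraints of $(R_2)$, including (4), by each representative variable and linearize. This is part of the first level of the Sherali–Adams hierarchy [22].

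For $s=2,\dots,n$, introduce a vector $(x^s,y^s)$ that stands for the product $x_s\cdot(x,y)$. The relaxation $(R_3)$ consists of $(R_2)$ and the following constraints:

- $(x^s,y^s)$ satisfies all constraints of $(R_2)$, bounds included, with the constant terms multiplied by $x_s$;
- $x^s_s=x_s$;
- $\sum_{s=2}^n(x^s,y^s)=(K-1)(x,y)$.

Every $K$-partition gives a feasible point. There are $O(n^3)$ variables and $O(n^4)$ constraints, whatever the value of $K$.

**Theorem 6.1.** *For every numbering, $\mathrm{opt}\le(2-2/K)\,z_3$. For all $2\le K\le n-1$ there is an instance on which equality holds, even if the representative variables are required to be integral.*

**Lemma 6.2.** *If $(x,y)$ is feasible for $(R_2)$ and $x_s=1$ for some $s\ge2$, then $2\,w\cdot y\ge\Lambda+\lambda_s$.*

*Proof.* By (2), $y_{is}=1$ for all $i<s$. Scale the weights to even integers, and apply Lemma 4.2 to the order $\prec$ obtained from the natural one by moving $s$ to the front. Consider the term $y_{aj}+y_{bj}-y_{ab}$ of a pair $\{a,b\}\in\Pi_j$. There are three cases.

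- If $a,b<j$, the term is at least $x_j$ by (2) or (5). This covers all pairs when $j>s$.
- If $a<j<s$ and $b=s$, the term equals $y_{aj}\ge x_j$.
- If $j<s$ and $a=b=s$, the term equals $2\ge x_j+1$.

Choose $i<s$ with $\lambda(s,i)=\lambda_s$. By Lemma 4.2(iii), the third case occurs at least $\lambda_s/2$ times. Consequently,

$$2\,w\cdot y\ \ge\ \sum_{j\ne s}\lambda_j^\prec x_j+\lambda_s.$$

Since $\sum_{j\ne s}x_j=K-1$, inequality (6) for the order $\prec$ gives the result. ∎

*Proof of Theorem 6.1.* Take a feasible point of $(R_3)$. If $x_s>0$, Lemma 6.2 applies to $(x^s,y^s)/x_s$ and gives

$$2\,w\cdot y^s\ge x_s(\Lambda+\lambda_s).$$

This also holds when $x_s=0$. Summing over $s$ and using (6) and Lemma 2.1, we obtain

$$2(K-1)\,w\cdot y\ \ge\ (K-1)\Lambda+\sum_{s\ge2}\lambda_sx_s\ \ge\ K\Lambda\ \ge\ K\cdot\mathrm{opt}.$$

For equality, take a star of unit weights on $V$ with centre $K+1$, so that $\mathrm{opt}=K-1$. Put $x_j=1$ for $j\le K$ and $x_j=0$ otherwise. Put $y_{ij}=(x_i+x_j)/2$ for $i\ne j$.

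For distinct $a,b,j$ we have $y_{aj}+y_{bj}-y_{ab}=x_j$, which gives (1) and (5). Constraint (2) holds because $x$ is non-increasing, and (3) holds because $K/2\ge1$. As $x$ is integral, the vectors $(x^s,y^s)=x_s\cdot(x,y)$ complete this point to a solution of $(R_3)$. Its value is $K/2$. ∎

**Remark.** In the Steiner $K$-cut problem, every cluster must contain one of $m$ given terminals. Number the terminals first and add the constraints $x_j=0$ for $j>m$. Lemma 2.1 holds, with the same proof, for orders on the terminals, and the rest of the argument is unchanged. Thus $(R_3)$ has gap at most $2-2/K$ for this problem too. The relaxation of Chekuri, Guha and Naor [7] has worst-case gap $2-2/m$.

## Conclusion

For minimum $K$-cut, a bad numbering can make the basic representative formulation lose a logarithmic factor. The strengthened triangle inequalities limit the loss to a factor $2$ for every numbering. With the right numbering they give the whole Naor–Rabani bound, using $O(n^2)$ variables and $O(n^3)$ constraints. One round of products lowers the gap to $2-2/K$, and branching on all the representative variables does no better in the worst case.

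We have not determined the gap of $(R_1)$ under the best numbering. For fixed $K$ and large $n$ it lies between $1+\sqrt2-o(1)$ and $O(\alpha\sqrt{\log n})$, and we do not know whether it is bounded.
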